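# The Cost of Super-Resolution in Cubic NK-SVD: Sharp Iteration Bounds for Atom-by-Atom Frequency Refinement

Claude

*Autonomous unpublished manuscript*

## Abstract

The cubic NK-SVD algorithm of Liu and Xia estimates line spectra by alternating sparse coding with cubic-regularized updates of one atom at a time. We determine how fast refinement of this kind can separate $K$ frequencies whose spacing $\Delta$ tends to zero. We assume noiseless complete data of fixed length, exactly $K$ atoms, and updates that do not increase the residual.

We construct a signal on which alternating least-squares gains with sweeps over the atoms takes $\Omega(\Delta^{-(2K-2)})$ iterations from every unresolved initialization that captures a fixed fraction of the energy, whatever the update rule. The same bound holds for all nonzero gains and every unresolved initialization if the updates are weakly greedy and the gains are refitted after each one.

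We then show that the worst-case local complexity is $\Theta(\Delta^{-2(K+p-2)})$ for every rule that does as well as a gradient step, up to a constant. Here $p=K$ for coherent in-phase sources, and $p=\lceil K/2T\rceil$ for generic gains with $T$ snapshots. Thus no order of regularization improves the exponent. Refitting the gains saves a factor $\Theta(\Delta^{-2})$, and eliminating them inside each frequency step saves a further $\Theta(\Delta^{-(2K-2)})$.

**Keywords:** line spectral estimation; super-resolution; block coordinate descent; lower bounds

## 1. Introduction

Separating sinusoids that lie within one DFT bin is a basic task of line spectral estimation (LSE). Many estimators fit the least-squares model one sinusoid at a time. Examples are RELAX [2], SAGE [3] and Newtonized orthogonal matching pursuit [4].

Liu and Xia [1] cast this strategy as parametric dictionary learning. Their cubic NK-SVD algorithm alternates orthogonal matching pursuit (OMP) with a Gauss–Seidel sweep based on the cubic Newton step [5]. They show that limit points of bounded refinement sequences are critical, and report good performance for close frequencies. They give no rate. Their Remark 3 leaves open the acceleration due to sparse coding and the use of higher-order regularization.

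Existing rates do not describe this regime. The bounds for high-order coordinate descent in [6] concern the gradient norm, which can be tiny while a cluster is unresolved. The local analyses in [7, 8] concern methods that move all frequencies together. Linearizing a coordinate scheme at its limit, as in [3], describes only the final phase of one particular rule.

The *conditioning* of a cluster is well understood. In the worst case, noise is amplified by $\Delta^{-(2K-2)}$ in the frequencies and by $\Delta^{-(2K-1)}$ in the gains [9]; see also [10]. The roles of snapshots and phases are studied in [11–13]. Poor conditioning suggests that some starting points are slow. It does not exclude a good initialization, or a global search that jumps to the solution.

In this paper, we prove three results for monotone refinement of exactly $K$ atoms on noiseless data.

- **A bound for arbitrary starting points (Theorem 1).** With least-squares gains, the frequency error, capped at a small multiple of $\Delta$, shrinks by at most a fraction $O(\Delta^{2K-2})$ per iteration. For the schedule of [1], we prove this on an explicit signal, for every start with a nontrivial fit. For weakly greedy updates with a refit after each, we prove it for all nonzero gains.
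- **Exact local exponents (Theorem 2).** We give matching bounds with and without refitting, for all rules that do as well as a gradient step. We also treat the alternating projection method of Ziskind and Wax [14].
- **Typical starting points (Theorem 3).** For cubic or exact updates with refitting, most nearby starting points attain the worst-case exponent.

To our knowledge, these bounds are new. We use the annihilating-filter form of the loss [15], flat valleys of the kind known as Prony varieties [16], and a finite-length argument in the style of [17].

The following notation is used. The norm $\|\cdot\|$ is Euclidean or Frobenius, and $\langle\cdot,\cdot\rangle$ is the associated real inner product. Gradients are taken in real coordinates. Distances between frequencies are measured on $\mathbb R/2\pi\mathbb Z$. The positive constants $c,C$ may change from line to line but never depend on $\Delta$, the iteration count or the starting point. We write $f\asymp g$ for $cg\le f\le Cg$.

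Section 2 formulates the problem and Section 3 defines the schemes. Section 4 proves the theorems, Section 5 gives examples, and Section 6 concludes. The lemmas are proved in the appendix.

## 2. Problem Formulation

Fix $K\ge2$, $N\ge2K$, $T\ge1$, and reals $x_1<\dots<x_K$ with smallest gap $1$. The observation is
$$
Y=\sum_{l=1}^K a(\omega_l)(s_l^*)^{\mathsf T},\qquad \omega_l=\Delta x_l,\qquad a(\omega)=N^{-1/2}(e^{\mathrm in\omega})_{n=0}^{N-1},
$$
with nonzero gains $s_l^*\in\mathbb C^T$. A common frequency shift acts unitarily, so centering the cluster at zero loses nothing.

All statements are for sufficiently small $\Delta$. Constants may depend on $N,K,T,x$, the gains, and the constants of the update rule. The gains are fixed, except in Theorem 1(i).

A state $z=(\theta,S)$ consists of $K$ frequencies $\theta_k$ and a matrix $S$ with rows $s_k^{\mathsf T}$. Put $A(\theta)=[a(\theta_1),\dots,a(\theta_K)]$ and
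$$
R=Y-A(\theta)S,\qquad H(z)=\|R\|^2,\qquad F(\theta)=\min_S H(\theta,S).
$$
We use this definition of $F$ for distinct frequencies and extend it by continuity (Lemma 1). The frequency error, in units of the spacing, is
$$
e(\theta)=\Delta^{-1}\min_{\pi}\|\theta_\pi-\omega\|,
$$
where $\pi$ ranges over permutations. Resolving the cluster means bringing $e$ below a small constant.

The gains enter the exponents through one integer. For real $w\in\mathbb R^K$, let
$$
M_jw=\sum_l w_lx_l^j s_l^*,\qquad \mathcal N_j=\bigcap_{0\le i<j}\ker M_i,\qquad p=\min\{j:\mathcal N_j=\{0\}\},
$$
with $\mathcal N_0=\mathbb R^K$. Invertibility of the Vandermonde matrix gives $1\le p\le K$.

If all gains are real multiples of one vector, each $M_j$ imposes one real condition, so $p=K$.

For almost all gains, $p=\lceil K/2T\rceil$. Counting real equations gives the lower bound. For equality, split the sources into $2T$ groups of size at most $\lceil K/2T\rceil$, and assign to the groups the vectors of a real basis of $\mathbb C^T$. The equations decouple into injective Vandermonde systems. Hence some maximal minor is a nonzero polynomial in the gains.

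## 3. Refinement Schemes

An **atom update** changes one pair $(\theta_k,s_k)$ in any way that does not increase $H$. A **sweep** updates each atom once, in any order. A **refit** replaces $S$ by the least-squares gains. We assume that the frequencies are distinct at each refit, so these gains are unique.

We consider the following iterations.

- **Scheme A:** one sweep.
- **Scheme B:** a refit followed by one sweep.
- **Scheme B′:** one sweep, with a refit before every atom update.
- **Scheme C:** minimization of $F$ over each $\theta_k$ in turn [14].

We write $\theta^n$ for the frequencies after $n$ iterations, and $e_n=e(\theta^n)$.

The **cubic rule** of [1] first adds to $\theta_k$ a minimizer $d$ of
$$
(\partial_{\theta_k}H)\,d+\tfrac12(\partial^2_{\theta_k}H)\,d^2+\tfrac L6|d|^3,
$$
and then minimizes $H$ over $s_k$. Here $L>0$ is a Lipschitz constant of $\partial_{\theta_k}^2H$ in $\theta_k$, bounded on bounded sets of states. The **exact rule** minimizes $H$ over $(\theta_k,s_k)$.

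Scheme A with the cubic rule is the iteration considered in [1, Section 4]. Scheme B models Algorithm 1 of [1] when $K$ atoms remain and OMP uses all of them in every snapshot, since OMP then returns the least-squares gains. The coarse grid search of that algorithm is covered provided that an update which increases $H$ is rejected.

Theorems 2 and 3 use the following condition. Theorem 1 does not.

**Assumption 1.** For every $M\ge1$ there is $\kappa>0$ such that, whenever $M^{-1}\le\|s_j\|\le M$ for all $j$ and $\|R\|\le\kappa$, the update of atom $k$ lowers $H$ by at least $\kappa\|\nabla_{(\theta_k,s_k)}H\|^2$.

**Remark 1.** The cubic rule, its higher-order analogues and the exact rule satisfy Assumption 1 (Appendix A.3). Further monotone work on the same atom preserves it.

## 4. Convergence

### 4.1. Basic estimates

Define
$$
w_l(\theta)=\prod_{k=1}^K2\sin\frac{\omega_l-\theta_k}{2},\qquad Bw=\sum_lw_l\,b(\omega_l)(s_l^*)^{\mathsf T},
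$$
where $b(\omega)=N^{-1/2}(e^{\mathrm i(n+K/2)\omega})_{n=0}^{N-K-1}$.

**Lemma 1.**

(i) For $m\le K$ distinct frequencies $\theta_j$ and any frequency $t$,
$$
\operatorname{dist}\big(a(t),\operatorname{span}\{a(\theta_j)\}_{j\le m}\big)\asymp\prod_{j\le m}|t-\theta_j|.
$$

(ii) $F(\theta)=\|W(\theta)Bw(\theta)\|^2$, where the matrix $W$ is smooth and invertible on the whole torus and does not depend on $Y$.

(iii) $\|Bw\|\asymp\sum_{j<K}\Delta^j\|M_jw\|$ for $w\in\mathbb R^K$.

*Proof.* See Appendix A.1. ∎

Near the solution we label the atoms to match the sources and write $\xi=\theta/\Delta$. Let $U=\{\xi:\|\xi-x\|\le3r\}$, where $r>0$ is a sufficiently small constant. On $U$ we have $e=\|\xi-x\|$.

Let $\ell_k^\xi$ be the Lagrange polynomials for the nodes $\xi$. Let $\Gamma(\xi)$ be the gain matrix with rows
$$
\Gamma_k(\xi)=\sum_l\ell_k^\xi(x_l)s_l^* .
$$
This map is smooth and $\Gamma(x)=S^*$, so $\|\Gamma_k\|\asymp1$ on $U$.

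**Lemma 2.** For $\xi\in U$ and every $S$,
$$
\sigma_{\min}(A(\theta))\ge c\Delta^{K-1},\qquad \sqrt{F(\theta)}\le C\Delta^Ke(\theta),\tag{1}
$$
$$
\|S-\Gamma(\xi)\|\le C\big(\Delta+\Delta^{1-K}\|R\|\big),\tag{2}
$$
$$
a'(\theta_k)=A(\theta)\gamma_k+O(\Delta^{K-1})\quad\text{with }\|\gamma_k\|\le C/\Delta.\tag{3}
$$

*Proof.* See Appendix A.2. ∎

Fix $C_0$ such that $\sqrt F\le C_0\Delta^K$ for $\xi\in U$. Call a state **local** if $e\le2r$ and $\|R\|\le C_0\Delta^K$. By (2), its gains satisfy $\|s_k\|\asymp1$.

**Lemma 3.**

(i) A sweep from a local state $z$ to $z^+$ satisfies
$$
\|z^+-z\|\le C\|\nabla H(z)\|\le C\Delta^K.
$$
Under Assumption 1, also $H(z)-H(z^+)\ge c\|\nabla H(z)\|^2$.

(ii) If $e(\theta)\le2r$, an iteration of B or B′ satisfies
$$
\|\theta^+-\theta\|\le C\|\nabla F(\theta)\|\le C\Delta^{2K-1}e(\theta).\tag{4}
$$
So does a refit followed by a single atom update. Under Assumption 1, a full iteration also satisfies
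$$
F(\theta)-F(\theta^+)\ge c\|\nabla F(\theta)\|^2.\tag{5}
$$

*Proof.* See Appendix A.3. ∎

In Lemmas 1–3, the constants and the choice of $r$ depend on the true gains only through upper and lower bounds on their norms.

### 4.2. A lower bound for arbitrary starting points

Inequality (4) limits the speed near the solution. We now show that the slow region cannot be jumped over. Write $E_k=R+a(\theta_k)s_k^{\mathsf T}$ for the matrix that atom $k$ is asked to fit.

**Theorem 1.** Fix $\beta\in(0,1)$. In each of the two cases below,
$$
e_n\ \ge\ \min\{e_0,r\}\,\big(1-C\Delta^{2K-2}\big)^n\qquad\text{for all }n\ge0.\tag{6}
$$

(i) There are gains, depending on $\Delta$ and satisfying $\|s_l^*\|\asymp1$, such that (6) holds for every run of Scheme B with $F(\theta^0)\le(1-\beta)\|Y\|^2$.

(ii) For any fixed nonzero gains and any $\theta^0$, (6) holds for every run of Scheme B′ whose updates are *weakly greedy*. This means that each new frequency $\theta_k'$ satisfies $\|a(\theta_k')^{\mathsf H}E_k\|\ge\beta\|E_k\|$.

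In particular, if $e_0\ge r$, then reaching $e_n\le\varepsilon<r$ takes at least $c\Delta^{-(2K-2)}\log(r/\varepsilon)$ iterations.

*Proof.* Let $\theta\to\theta'$ be one iteration in case (i), or one refit and one atom update in case (ii). We claim that
$$
e(\theta')<r\quad\Longrightarrow\quad\|\theta'-\theta\|\le C\Delta^2.\tag{7}
$$
Given (7), either $e(\theta')\ge r$, or $e(\theta)\le2r$ and (4) applies. In both situations,
$$
\min\{e(\theta'),r\}\ge(1-C\Delta^{2K-2})\min\{e(\theta),r\},
$$
which proves (6).

To prove (7), assume $e(\theta')<r$. Let $\Pi_k$ be the orthogonal projector onto the complement of $\operatorname{span}\{a(\theta_j'):j\ne k\}$. Let $\hat R$ be the residual after the refit at $\theta$.

*Case (i).* Choose a unit vector $\sigma\in\mathbb C^K$ such that $y=A(\omega)\sigma$ satisfies
$$
a^{(j)}(0)^{\mathsf H}y=0,\qquad j=0,\dots,K-2.
$$
This is possible because there are only $K-1$ linear conditions. Set $Y=y\,\zeta^{\mathsf T}$ for a unit vector $\zeta\in\mathbb C^T$. By (1), $\|Y\|\ge c\Delta^{K-1}$.

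The span of $K-1$ atoms with distinct frequencies of size $O(\Delta)$ has a basis of divided differences. These equal $a^{(j)}(0)/j!+O(\Delta)$ for $j\le K-2$, and their limits are linearly independent. Therefore $\|\Pi_kY\|\ge(1-C\Delta)\|Y\|$.

For any gains $S'$ at $\theta'$, with residual $R'$, we have $\Pi_kY=\Pi_ka(\theta'_k)(s_k')^{\mathsf T}+\Pi_kR'$. Lemma 1(i) gives
$$
(1-C\Delta)\|Y\|\le C\Delta^{K-1}\|s_k'\|+\|R'\|\qquad\text{for every }k.\tag{8}
$$

First apply (8) to the true state, where $R'=0$. It shows that $\|s_k^*\|\asymp1$ and $\|Y\|\asymp\Delta^{K-1}$.

Next apply (8) to the state at the end of the sweep. Monotonicity gives $\|R'\|\le(1-\beta/2)\|Y\|$, so $\|s_k'\|\ge c$ for every $k$.

The residuals before and after each atom update have norm at most $\|\hat R\|$. Lemma 1(i) with $m=1$ therefore gives
$$
c\,|\theta_k'-\theta_k|\le\|a(\theta_k')(s_k')^{\mathsf T}-a(\theta_k)s_k^{\mathsf T}\|\le2\|\hat R\|.\tag{9}
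$$
Since $\|\hat R\|\le\|Y\|\le C\Delta$, every $\theta_k$ is $O(\Delta)$. Lemma 1(i) now improves the residual bound to $\|\hat R\|\le C\Delta^K$. A second use of (9) proves (7).

*Case (ii).* Let atom $k$ move by a distance $d>0$, and let $s_k$ be its gain after the refit. The columns of $\hat R$ are orthogonal to all current atoms, so $\|E_k\|^2=\|s_k\|^2+\|\hat R\|^2$.

The new loss is at least $\|E_k\|^2-\|a(\theta_k')^{\mathsf H}E_k\|^2$ and at most $\|\hat R\|^2$. This gives the first inequality in
$$
\|s_k\|\le\|a(\theta_k')^{\mathsf H}E_k\|\le(1-cd^2)\|s_k\|+Cd\,\Delta^{K-1}\|\hat R\|.\tag{10}
$$
The second follows from Lemma 1(i) with $m=1$ and with $m=K$. Hence
$$
d\,\|s_k\|\le C\Delta^{K-1}\|\hat R\|.\tag{11}
$$
By weak greediness, the middle term of (10) is at least $\beta\|\hat R\|$. Thus $\|\hat R\|\le C\|s_k\|$.

Now apply (2) at $\theta'$, with the $k$th gain zero and the others fitted by least squares. Since $\|\Gamma_k\|\ge c$, we obtain
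$$
c\Delta^{K-1}\le\|\Pi_kY\|\le\|\Pi_ka(\theta_k)\|\,\|s_k\|+\|\hat R\|.\tag{12}
$$
Together with $\|\hat R\|\le C\|s_k\|$, this shows $s_k\neq0$. Then (11) gives $d\le C\Delta^{K-1}\le C\Delta$.

All entries of $\theta$ are therefore $O(\Delta)$. Lemma 1(i) gives $\|\hat R\|\le C\Delta^K$ and $\|\Pi_ka(\theta_k)\|\le C\Delta^{K-1}$. Now (12) gives $\|s_k\|\ge c$, and (11) gives $d\le C\Delta^{2K-1}$. This proves (7). ∎

**Remark 2.** The two hypotheses prevent the free relocation of atoms with negligible gain. Both are mild.

(i) The energy condition holds with $\beta=1/N$ if $\theta^0$ contains the best DFT frequency, which is the first atom that OMP selects from the DFT grid.

(ii) The exact rule is weakly greedy with $\beta=N^{-1/2}$, by Parseval's identity. The coarse stage of [1], followed by monotone refinement, is weakly greedy with $\beta=1/N$. Indeed, its grid point has correlation at least $N^{-1/2}$ with the leading left singular vector of $E_k$, and the leading singular value is at least $N^{-1/2}\|E_k\|$.

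### 4.3. The exact exponents

From now on the gains are fixed. Put $G(\xi)=\Delta^{-2K}F(\Delta\xi)$.

**Lemma 4.** The following hold on $U$.

(i) The derivatives of $G$ up to order three are bounded uniformly in $\Delta$, and $\partial_k^2G\ge c$. Moreover,
$$
c\Delta^{p-1}e\le\sqrt G\le Ce,\qquad G\le Ce\|\nabla G\|.
$$

(ii) There is a constant $C_1$ with $\sqrt G\le C_1e$ and the following property. If $j=p$, or if $1\le j<p$ and $\sqrt G>C_1\Delta^je$, then
$$
\|\nabla G\|\ge c\Delta^{j-1}\sqrt G.
$$

(iii) There is a vector $V$, independent of $\Delta$, such that $D\Gamma(x)V\ne0$ and
$$
|\langle\nabla G,V\rangle|\le C\Delta^{p-1}\sqrt G+C(e+\Delta)\|\nabla G\|.
$$
For each small $\tau>0$, there is a point $\xi_\tau=x+\tau V+O(\tau^2+\tau\Delta)$ with $G(\xi_\tau)\le C\tau^2\Delta^{2p-2}$.

(iv) At every local state, $\|\nabla H\|^2\ge c\Delta^{2(K+p-1)}H$.

*Proof.* See Appendix A.4. ∎

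**Theorem 2.** Let the atom updates satisfy Assumption 1, and set
$$
\alpha=\begin{cases}K+p-1&\text{for Scheme A},\\ K+p-2&\text{for Schemes B and B}',\\ p-1&\text{for Scheme C}.\end{cases}
$$
For a small constant $c_0$, consider starts with least-squares gains and $F(\theta^0)\le c_0\Delta^{2(K+p-1)}$.

(i) From every such start, $e_n\le C\exp(-cn\Delta^{2\alpha})$.

(ii) There is such a start, the same for all schemes and rules, from which $e_n\ge c$ for all $n\le c\Delta^{-2\alpha}$.

Thus the worst-case number of iterations needed to reach a fixed, sufficiently small error is $\Theta(\Delta^{-2\alpha})$.

*Proof.* By Lemma 1, $F\ge c\Delta^{2p-2}\|w(\theta)\|^2$ on the whole torus. On the given sublevel set, therefore,
$$
\prod_k|\omega_l-\theta_k|\le C\sqrt{c_0}\,\Delta^K\qquad\text{for every }l.
$$
For small $c_0$, each source has its own nearby atom and $e\le r$. Since $F\le H$, all later frequencies remain in this set. They change one at a time, so the labels persist. Hence Lemmas 3 and 4 apply throughout.

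For Scheme C, a coordinate step of length $d$ in $\xi$ lowers $G$ by at least $cd^2$ and makes that partial derivative zero. Since $\nabla G$ is uniformly Lipschitz, an iteration satisfies
$$
G(\xi)-G(\xi^+)\ge c\|\xi^+-\xi\|^2\ge c\|\nabla G(\xi)\|^2.\tag{13}
$$

(i) Lemma 4(ii) with $j=p$ gives
$$
\|\nabla G\|^2\ge c\Delta^{2(p-1)}G,\qquad\text{equivalently}\qquad\|\nabla F\|^2\ge c\Delta^{2(K+p-2)}F.
$$
Combine these with (13) for C and with (5) for B and B′. For A, combine Lemmas 3(i) and 4(iv). In each case the loss contracts by a factor $1-c\Delta^{2\alpha}$ per iteration. The claim follows from $e^2\le C\Delta^{-2(K+p-1)}F$.

(ii) Start at $\xi_\tau$, with $\tau$ fixed and small enough to meet the hypothesis. Then $e_0\asymp\tau$ and $F(\theta^0)\le C\tau^2\Delta^{2(K+p-1)}$.

For B and B′, (4) and (5) give $\sum_n\|\theta^{n+1}-\theta^n\|^2\le CF(\theta^0)$. For C, (13) gives $\sum_n\|\xi^{n+1}-\xi^n\|^2\le CG(\xi^0)$. In all three cases, Cauchy–Schwarz yields
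$$
\|\xi^n-\xi^0\|\le C\tau\sqrt n\,\Delta^\alpha,
$$
which proves the claim.

For A, Lemma 3(i) similarly gives $\|S^n-S^0\|\le C\tau\sqrt n\,\Delta^\alpha$. Since $D\Gamma(x)V\ne0$, we have $\|\Gamma(\xi^0)-S^*\|\ge c\tau$. Using (2) at times $0$ and $n$, we obtain
$$
Ce_n\ge\|\Gamma(\xi^n)-S^*\|\ge c\tau-C\tau\sqrt n\,\Delta^\alpha-C\Delta.
$$
This completes the proof. ∎

### 4.4. Typical starting points

For $p>1$, the starts in Theorem 2 lie in a thin valley. For Scheme B, the same exponent governs a full ball of radius proportional to $\Delta$.

**Theorem 3.** Consider Scheme B under Assumption 1.

(i) There is a constant $r_1>0$ such that $e_0\le r_1$ implies
$$
e_n\le Ce_0\exp\big(-cn\Delta^{2(K+p-2)}\big).
$$

(ii) Suppose the sweeps use the cubic rule, or the exact rule, in a fixed order. There is a unit vector $u$ with the following property. If $\eta\in(0,1)$, $e_0\le c\eta$, $\Delta\le c\eta$ and $|\langle u,\xi^0-x\rangle|\ge\eta e_0$, then
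$$
e_n\ge\eta e_0/2\qquad\text{for all }n\le c\eta^2\Delta^{-2(K+p-2)}.
$$
The condition involving $u$ excludes only a fraction $O(\eta)$ of any ball centered at $x$.

*Proof.* Put $h=\Delta^{2K-2}$, $G_n=G(\xi^n)$ and $g_n=\nabla G(\xi^n)$. While $e_n\le2r$, (4) and (5) read
$$
\|\xi^{n+1}-\xi^n\|\le Ch\|g_n\|,\qquad G_n-G_{n+1}\ge ch\|g_n\|^2.\tag{14}
$$

(i) Set $n_0=0$ and $n_p=\infty$. For $1\le j<p$, let $n_j$ be the first $n\ge n_{j-1}$ with $\sqrt{G_n}\le C_1\Delta^je_n$, or $\infty$ if there is none. For $n_{j-1}\le n<n_j$, Lemma 4(ii) and (14) give
$$
h\|g_n\|\le C\Delta^{1-j}\big(\sqrt{G_n}-\sqrt{G_{n+1}}\big).
$$
The sum over this range is at most $C\Delta^{1-j}\sqrt{G_{n_{j-1}}}\le Ce_{n_{j-1}}$. There are at most $p$ ranges, so
$$
\sum_nh\|g_n\|\le Ce_0,\qquad \sup_ne_n\le Ce_0.\tag{15}
$$
These estimates hold up to and including a first exit from $\{e\le2r\}$. For small $r_1$, no exit can therefore occur.

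Since $G_n\le Ce_n\|g_n\|$, we also have
$$
\sum_nhG_n\le Ce_0^2.\tag{16}
$$
By monotonicity, $G_n\le Ce_0^2/(nh)$. Hence $e_n^2\le Ce_0^2/(n\Delta^{2(K+p-2)})$. The error halves within $C\Delta^{-2(K+p-2)}$ iterations, and restarting the argument proves (i).

(ii) Let $J$ be the real Jacobian of $(\theta,S)\mapsto A(\theta)S$ at $(0,S^*)$. By (2) and (15), the Hessian of $H$ along every sweep is $2J^{\mathsf T}J+O(e_0+\Delta)$.

Use the blocks $\theta_k$ and $s_k$ for the cubic rule, and the blocks $(\theta_k,s_k)$ for the exact rule, listed in the order of updating. After a block step $d$, the gradient in that block is $O(\|d\|^2)$. It vanishes after exact minimization, and it is at most $Ld^2$ after a cubic step [5]. Thus a sweep satisfies
$$
\nabla H(z)+\Lambda(z^+-z)=O(e_0+\Delta)\|z^+-z\|,
$$
where $\Lambda$ is the block lower triangular part of $2J^{\mathsf T}J$, including the diagonal.

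The diagonal blocks are positive definite, because $a(0)$ and $a'(0)$ are independent and $s_k^*\ne0$. Hence $\Lambda+\Lambda^{\mathsf T}\succ0$. It follows that $\Lambda^{-1}$ and its frequency block $P$ have positive definite symmetric parts. In particular, $P$ is invertible.

After a refit, the gain gradient vanishes and the frequency gradient is $\nabla F$. Therefore
$$
\xi^{n+1}-\xi^n=-hPg_n+O(e_0+\Delta)\,h\|g_n\|.
$$
Take $u$ proportional to $P^{-\mathsf T}V$. Sum over the iterations, and apply Lemma 4(iii), (15), (16) and Cauchy–Schwarz:
$$
\begin{aligned}
|\langle u,\xi^n-\xi^0\rangle|&\le C\Delta^{p-1}\sum_{i<n}h\sqrt{G_i}+C(e_0+\Delta)e_0\\
&\le Ce_0\big(\sqrt n\,\Delta^{K+p-2}+e_0+\Delta\big).
\end{aligned}
$$
Under the hypotheses, this is at most $\eta e_0/2$. Hence $e_n\ge|\langle u,\xi^n-x\rangle|\ge\eta e_0/2$. ∎

## 5. Examples

Table 1 lists the order of the iteration count in Theorem 2.

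| Gains | $p$ | A | B, B′ | C |
|---|---|---|---|---|
| Two sources, $T=1$, generic phases | $1$ | $\Delta^{-4}$ | $\Delta^{-2}$ | $1$ |
| Two sources, $T=1$, equal phases | $2$ | $\Delta^{-6}$ | $\Delta^{-4}$ | $\Delta^{-2}$ |
| $K$ generic sources, $2T\ge K$ | $1$ | $\Delta^{-2K}$ | $\Delta^{-(2K-2)}$ | $1$ |
| $K$ coherent in-phase sources | $K$ | $\Delta^{-(4K-2)}$ | $\Delta^{-(4K-4)}$ | $\Delta^{-(2K-2)}$ |

*Table 1. Worst-case local iteration counts as $\Delta\to0$.*

The third row shows that the exponent in Theorem 1(ii) cannot be raised. It also shows that additional snapshots cannot remove the slowdown of Scheme B, whereas eliminating the gains does.

The first row is the noiseless, fully sampled counterpart of the close-frequency experiment in [1]. Our bounds do not conflict with that experiment, which measures signal reconstruction. By Lemma 1(i), *any* $K$ distinct frequencies of size $O(\Delta)$ fit $Y$ with residual $O(\Delta^K)$. Accurate reconstruction can therefore precede resolution by many iterations.

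## 6. Conclusion

We determined the local cost of resolving a noiseless cluster by monotone refinement of $K$ atoms. Under the conditions of Theorem 1, neither the choice of an unresolved start nor a global single-atom search avoids a cost of order $\Delta^{-(2K-2)}$. Among rules satisfying Assumption 1, the exponent depends on the gains and on which variables are optimized jointly, and is unaffected by the order of the regularized model.

The bounds do not apply to subspace methods or to joint updates of all frequencies. They also leave open the phase of cubic NK-SVD in which more than $K$ atoms are active.

## Appendix A. Proofs of the Lemmas

### A.1. Proof of Lemma 1

Write $q(z)=\prod_{k\le m}(z-e^{\mathrm i\theta_k})=\sum_jq_jz^j$. Define the $(N-m)\times N$ matrix $Q$ by $(Qy)_n=\sum_jq_jy_{n+j}$.

Since $q$ is monic, $Q$ has full row rank for every $\theta$. Thus $W=(QQ^{\mathsf H})^{-1/2}$ and its inverse are smooth on the compact torus. Moreover,
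$$
Qa(t)=q(e^{\mathrm it})\,N^{-1/2}(e^{\mathrm int})_{n<N-m}.
$$
For distinct frequencies, $\ker Q$ is therefore the span of the $m$ atoms. The distance of a vector $y$ from this span is $\|WQy\|$, which proves (i).

For $m=K$,
$$
q(e^{\mathrm i\omega_l})=\mathrm i^Ke^{\mathrm i\sum_k\theta_k/2}\,e^{\mathrm iK\omega_l/2}\,w_l(\theta).
$$
Dropping the common unimodular factor proves (ii).

For (iii), let $\sum_{j<K}b_jt^j$ be the polynomial interpolating $b(t)$ at $\omega_1,\dots,\omega_K$. Then
$$
Bw=\sum_{j<K}\Delta^jb_j(M_jw)^{\mathsf T}.
$$
As $\Delta\to0$, $b_j\to b^{(j)}(0)/j!$. These $K$ limits are linearly independent because $N-K\ge K$. ∎

### A.2. Proof of Lemma 2

By Lemma 1(i), each column of $A(\theta)$ is at distance at least $c\Delta^{K-1}$ from the span of the others. Also, each $a(\omega_l)$ is within $C\Delta^Ke$ of the range of $A(\theta)$. This proves (1).

The derivatives of $t\mapsto a(\Delta t)$ of orders $K$ and $K+1$ are $O(\Delta^K)$. Lagrange interpolation therefore gives
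$$
a(\Delta t)=\sum_k\ell_k^\xi(t)a(\theta_k)+O(\Delta^K)
$$
in the $C^1$ norm on bounded intervals. Evaluating at the $x_l$ gives $\|Y-A(\theta)\Gamma(\xi)\|\le C\Delta^K$, and (2) follows from (1). Differentiating at $t=\xi_k$ gives (3). ∎

### A.3. Proof of Lemma 3 and Remark 1

Consider an atom update with $\|s_k\|\asymp1$ and $\|R\|$ sufficiently small. Let $d$ be the change in $(\theta_k,s_k)$, let $g$ be the block gradient, and let $Z$ be the change in $a(\theta_k)s_k^{\mathsf T}$.

Monotonicity gives $\|Z\|\le2\|R\|$. Lemma 1(i) with $m=1$ bounds the change in frequency by $C\|Z\|$. The change in gain is then also at most $C\|Z\|$. Hence $\|Z\|\asymp\|d\|$, and Taylor expansion gives
$$
0\ge H^{\rm new}-H=-2\langle R,Z\rangle+\|Z\|^2\ge\langle g,d\rangle+(c-C\|R\|)\|d\|^2.\tag{17}
$$
Thus $\|d\|\le C\|g\|$.

(i) From a local state, each update moves by $O(\Delta^K)$. The sweep therefore stays in $U$, with gains bounded above and below. Let $g^{(k)}$ be the block gradient just before the update of atom $k$. Since $\nabla H$ is uniformly Lipschitz on bounded sets,
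$$
\|g^{(k)}-\nabla_{(\theta_k,s_k)}H(z)\|\le C\sum_{j\text{ before }k}\|g^{(j)}\|.
$$
Induction over the $K$ updates gives $\sum_k\|g^{(k)}\|^2\asymp\|\nabla H(z)\|^2$. Both claims follow, using $\|\nabla H\|\le C\|R\|$.

(ii) After a refit, $\nabla_SH=0$ and
$$
\partial_kF=\partial_{\theta_k}H=-2\langle a'(\theta_k)s_k^{\mathsf T},\hat R\rangle.
$$
Since $A(\theta)^{\mathsf H}\hat R=0$, (3) and (1) give $\|\nabla F\|\le C\Delta^{K-1}\sqrt F\le C\Delta^{2K-1}e$. Part (i) now proves the claims for B.

A refit followed by one update moves $\theta_k$ by at most $C|\partial_kF|$. Under Assumption 1, it lowers $F$ by at least $c|\partial_kF|^2$. By Lemma 1(ii), $\nabla F$ is uniformly Lipschitz. The induction in (i), applied to $F$, proves the claims for B′. ∎

*Verification of Remark 1.* The cubic model majorizes the change in $H$ and has bounded coefficients. Testing it at a small constant multiple of $-g_\theta$ shows that the frequency step gains at least $cg_\theta^2$. By (17), this step has length at most $C|g_\theta|$.

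The gain step then lowers $H$ by $\|\tilde g_s\|^2/4$, where $\tilde g_s$ is the gain gradient after the frequency step. Since $\|g_s\|\le\|\tilde g_s\|+C|g_\theta|$, Assumption 1 follows.

The same proof applies to any majorizing regularized Taylor model with bounded coefficients. The exact rule gains at least as much as the cubic rule.

### A.4. Proof of Lemma 4

Put $\phi(\xi)=\Delta^{-K}w(\Delta\xi)$, so that $G=\|W(\Delta\xi)B\phi(\xi)\|^2$. On $U$,
$$
\phi_l(\xi)=\prod_k(x_l-\xi_k)+O(\Delta^2)
$$
in the $C^3$ norm. Let $\psi(t)=\prod_k(t-x_k)$. Then $\phi(x)=0$, and $D\phi(x)$ is diagonal with entries $-\psi'(x_l)+O(\Delta^2)$. For small $r$, the map $\phi$ is thus a uniformly bi-Lipschitz diffeomorphism of $U$ onto its image, which contains a ball of fixed radius about $0$.

Differentiation gives, for every $v\in\mathbb R^K$,
$$
\langle\nabla G,D\phi^{-1}v\rangle=2\langle WB\phi,WBv\rangle+O(\Delta\|v\|G).\tag{18}
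$$

(i) The derivative bounds follow from the formula for $G$. At $x$, we have $\partial_k^2G=2\|WB\partial_k\phi\|^2\ge c$. This persists on $U$ for small $r$. Lemma 1(iii) and $\|\phi\|\asymp e$ give the bounds on $\sqrt G$. Taking $v=\phi$ in (18) gives $G\le Ce\|\nabla G\|$.

(ii) Write $\phi=v+v'$ with $v'\in\mathcal N_j$ and $v\perp\mathcal N_j$. Lemma 1(iii) gives
$$
\|WBv'\|\le C\Delta^je,\qquad\|WBv\|\ge c\Delta^{j-1}\|v\|.
$$
If $j=p$, then $v'=0$. Otherwise the hypothesis, with $C_1$ large, gives $\|WBv'\|\le\sqrt G/2$. In both cases the right side of (18) is at least $G/2$, and $\|v\|\le C\Delta^{1-j}\sqrt G$. This proves (ii).

(iii) Choose a unit vector $v\in\mathcal N_{p-1}$, taking $v=(1,0,\dots,0)$ if $p=1$. Then $\|Bv\|\le C\Delta^{p-1}$. Set $V_l=-v_l/\psi'(x_l)$.

Since $D\phi^{-1}v=V+O(e+\Delta)$, the bound on $\langle\nabla G,V\rangle$ follows from (18) and $G\le Ce\|\nabla G\|$. The point $\xi_\tau=\phi^{-1}(\tau v)$ has the stated properties.

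It remains to show $D\Gamma(x)V\ne0$. Every polynomial $f$ of degree less than $K$ satisfies
$$
\sum_kf(\xi_k)\Gamma_k(\xi)=\sum_kf(x_k)s_k^*.
$$
If $D\Gamma(x)V=0$, differentiation gives
$$
\sum_kf'(x_k)\,\frac{v_ks_k^*}{\psi'(x_k)}=0\qquad\text{for all such }f.
$$
Up to scale, the only weights on the $K$ nodes that annihilate all polynomials of degree at most $K-2$ are $1/\psi'(x_k)$. Hence all the vectors $v_ks_k^*$ are equal, and they are nonzero because $v\ne0$. For $p\ge2$, this contradicts $M_0v=0$. For $p=1$, it contradicts $v_2=0$.

(iv) Write $A=A(\theta)$. Let $\hat S$ and $\hat R$ be the least-squares gains and residual, and put $D=S-\hat S$. Then
$$
H=F+\|AD\|^2,\qquad g_S:=\nabla_SH=2A^{\mathsf H}AD.
$$
By (1), $\|AD\|\le C\Delta^{1-K}\|g_S\|$ and $\|D\|\le C\Delta^{2-2K}\|g_S\|$. Furthermore,
$$
\partial_{\theta_k}H-\partial_kF=-2\langle a'(\theta_k)(s_k-\hat s_k)^{\mathsf T},\hat R\rangle+2\langle a'(\theta_k)s_k^{\mathsf T},AD\rangle.
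$$
By (3), the first term is at most $C\Delta^{K-1}\|D\|\|\hat R\|\le C\Delta\|g_S\|$ in absolute value. The second is at most $C\|g_S\|/\Delta+C\Delta^{K-1}\|AD\|\le C\|g_S\|/\Delta$.

Thus $\|\nabla F\|\le C\|\nabla H\|/\Delta$. Part (ii) with $j=p$ now yields
$$
H\le C\Delta^{-2(K+p-2)}\|\nabla F\|^2+C\Delta^{2-2K}\|g_S\|^2\le C\Delta^{-2(K+p-1)}\|\nabla H\|^2.\qquad∎
$$
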